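\documentclass[1p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,array,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathsf n}
\newcommand{\mm}{\mathsf m}
\newcommand{\rr}{\mathfrak r}

\begin{document}
\begin{frontmatter}
\title{Yosida Rates at a Kinetic Interface under Volatility Uncertainty:
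Occupation Times, an Anomalous Exponent, and Two Critical Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a forward--backward McKean--Vlasov system with jumps whose monotone source switches across a control-shifted interface. The known sharp Yosida rates require noise in the normal direction, and their exponents do not depend on the amount of volatility uncertainty. We ask what happens when the noise acts only on the normal velocity. The answer depends on the ratio $\Lambda$ of the largest to the smallest admissible variance. We construct a homogeneous fundamental solution of the kinetic Pucci operator and show that its scaling exponent decreases from $2$ to $-1$ as $\Lambda$ grows. In terms of this exponent we determine, up to constants, the worst-case first two moments of the occupation time and the worst-case Yosida errors. Occupation is linear in the layer width exactly when $\Lambda<\Lambda_1$, where $1<\Lambda_1<2+\sqrt5$. The backward solution loses a power of its convergence rate for every $\Lambda>1$. Above a second critical ratio, and only there, the volatility alone can bring the state to the interface with zero normal velocity.
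\end{abstract}
\end{frontmatter}

\section*{Introduction}

Let $\Pcal$ be a family of models on a time interval $[0,T]$. Under $P\in\Pcal$, the noise consists of a compensated Poisson measure $\widetilde N$ and a continuous martingale $B$, whose covariance density is only known to lie between two bounds. Kayembe Tshiswaka, Mabela Matendo, Kabengele Mpunga, and Bosonga Bofeki \cite{KMKB1} study the system
\begin{equation}\label{eq:system}
\begin{aligned}
dX_t&=b_t\,dt+\sigma_t\,dB_t+\int_E\beta_t(e)\,\widetilde N(dt,de),&X_0&=\xi,\\
-dY_t&=f_t\,dt+d\mathsf K_t-Z_t\,dB_t-\int_EU_t(e)\,\widetilde N(dt,de),&Y_T&=g(X_T,\mu_T),\\
d\mathsf K_t&=\langle\varrho,A^0(X_{t-},\mu_{t-},\alpha_t)\rangle\,dt,&\mathsf K_0&=0.
\end{aligned}
\end{equation}
Here $\mu_t$ is the law of $X_t$, $\alpha$ is a control, and $\varrho\in\R^d$. The coefficients are evaluated at $(t,X_{t-},\mu_{t-},\alpha_t)$, and $f$ also depends on $(Y_t,Z_t,U_t)$ and the law of $Y_t$. In their asymmetric loss-aversion (ALA) prototype, $A^0$ is the element of least norm in
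\begin{equation}\label{eq:ALA}
\begin{gathered}
A(x,\mu,a)=\partial\phi(x+h(a))+c(\mu),\\
\phi(s)=\sum_{k=1}^d\{\kappa_+s_k^++\kappa_-s_k^-\}+\frac{\alpha_A}2|s|^2,
\end{gathered}
\end{equation}
with $\kappa_->\kappa_+>0$ and $\alpha_A>0$. The source jumps whenever a coordinate $S$ of $X+h(\alpha)$ changes sign. The cost of replacing $A^0$ by its Yosida approximation $A^\lambda$ is therefore decided by
\[
O_r=\int_0^T\one_{\{|S_t|\le r\}}\,dt,\qquad r\asymp\lambda .
\]

If $S$ has a nondegenerate continuous martingale part, then $O_r$ is of order $r$, and the size of the model family affects only the constant. Suppose instead that $dS=V\,dt$ and that the noise acts on $V$. This occurs when $X$ is a position--velocity pair, or when the control moves the interface with a noisy velocity. We call such an interface \emph{kinetic}. For a Brownian velocity started with $(S_0,V_0)\ne0$, the Gaussian density still gives $\E O_r\le Cr$. Our question is the following.
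\begin{quote}
\emph{Is noise in the normal velocity enough for linear occupation, uniformly over the model family? What are the resulting Yosida rates?}
\end{quote}

Three lines of work are close to this question. First, linear occupation under normal nondegeneracy is proved in \cite[Theorem~4.11]{KMKB1}. The sequel \cite{KMKB2} adds the bound $\E O_r^2\le Cr^2$ and, by integrating the source error before squaring it, obtains the sharp order $\lambda$ for the backward solution. We use that passage from occupation moments to backward errors. Optimal bounds on the expected occupation density of an elliptic scalar It\^o process are given by Kr\"uhner and Xu \cite{KX}. These occupation estimates all use the quadratic variation of $S$, which vanishes here. Friesen \cite{Friesen} studies occupation measures of Volterra--It\^o processes by freezing the coefficients over short intervals, whereas our volatility has no regularity in time.

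Second, volatility control is known to create anomalous exponents in uniformly elliptic problems. For small-ball probabilities at a fixed time, see Armstrong and Trokhimtchouk \cite{AT} and Armstrong and Zeitouni \cite{AZ}. Armstrong, Sirakov, and Smart \cite{ASS} attach a scaling exponent to every homogeneous uniformly elliptic operator and relate its sign to the attainability of a point. We adopt their point of view, but their existence theorem does not apply to our degenerate operator.

Third, for constant volatility, the return speeds of integrated Brownian motion were found by McKean \cite{McKean}, and homogeneous solutions of the Kolmogorov equation are classically expressed through Kummer functions \cite{GJW}. A randomly accelerated particle can come to rest at a wall if its collisions are sufficiently inelastic \cite{CSB}. We find a similar transition with no wall and no dissipation.

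Let the variance density of $V$ range over $[\underline q,\overline q]$, and put $\Lambda=\overline q/\underline q$. Our results are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The kinetic Pucci operator has a homogeneous fundamental solution. Its exponent $\nu=\nu(\Lambda)$ is a decreasing homeomorphism from $[1,\infty)$ onto $(-1,2]$. It equals $1$ at some $\Lambda_1<2+\sqrt5$ and $0$ at some $\Lambda_0<23$ (Theorem~\ref{thm:fund}).
\item The worst-case values of $\E O_r$ and $\E O_r^2$ have the exact orders $\rr_1(r)$ and $\rr_2(r)$ displayed below. The upper bounds allow drift and jumps in the velocity (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item A martingale and its time integral can be made to vanish simultaneously if and only if $\Lambda>\Lambda_0$ (Corollary~\ref{cor:contact}). The best occupation exponent valid for all $\Lambda$ is $1/3$ (Proposition~\ref{prop:universal}).
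\item The squared Yosida error has exact worst-case order $\rr_1(\lambda)$ for the source and $\rr_2(\lambda)$ for $(Y,Z,U,\mathsf K)$ (Theorem~\ref{thm:yosida}).
\end{enumerate}
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.2}
\begin{array}{llll}
\toprule
\text{variance ratio}&\text{exponent}&\rr_1(r)&\rr_2(r)\\
\midrule
\Lambda=1&\nu=2&r&r^2\log(2/r)\\
1<\Lambda<\Lambda_1&1<\nu<2&r&r^{(4+\nu)/3}\\
\Lambda=\Lambda_1&\nu=1&r\log(2/r)&r^{5/3}\\
\Lambda_1<\Lambda<\Lambda_0&0<\nu<1&r^{(2+\nu)/3}&r^{(4+\nu)/3}\\
\Lambda=\Lambda_0&\nu=0&r^{2/3}&r^{4/3}\log(2/r)\\
\Lambda>\Lambda_0&-1<\nu<0&r^{(2+\nu)/3}&r^{(4+2\nu)/3}\\
\bottomrule
\end{array}
\end{equation}
The table reflects a simple mechanism. A passage through the layer at speed $R\ge r^{1/3}$ takes time $r/R$. In the worst model, the expected number of passages with speed between $R$ and $2R$ is of order $R^\nu$. Slow passages dominate the mean occupation once $\nu<1$.

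We treat the ALA source and one integration between the noise and the interface. The lower bounds are proved for an explicit system with the full family of volatility models. The exponent is characterized by an ordinary differential equation, and we have no closed form for it or for the critical ratios. Section~1 fixes the framework, Section~2 constructs the fundamental solution, Section~3 estimates the occupation times, Section~4 derives the Yosida rates, and Section~5 concludes.

\section{Kinetic Framework}

\subsection{Models, coefficients, and errors}

As in \cite{KMKB1}, a law $P$ of the canonical triple $(\xi,B,N)$ is \emph{admissible} if the following hold in the augmented canonical filtration. The process $B$ is a continuous local martingale with $d\langle B\rangle_t=a_t^Pdt$ and $\underline a\le a^P\le\overline a$, for fixed positive-definite matrices $\underline a,\overline a$. The measure $N$ is Poisson with a fixed compensator $\Pi(de)dt$. Every square-integrable martingale starting from zero is a sum of stochastic integrals against $B$ and $\widetilde N$. The family $\Pcal$ consists of admissible laws with a common law for $\xi$. We write $|z|_a^2=zaz^\top$ and $\|\cdot\|_\Pi$ for the $L^2(\Pi)$ norm.

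\begin{hypothesis}[Coefficients and data]\label{H:sys}
The maps $b,\sigma,\beta,f,g$ are measurable, Lipschitz in all arguments other than time, and bounded at the origin, uniformly in time. Laws carry the distance $W_2$, and $\beta$ and $U$ carry the norm $\|\cdot\|_\Pi$. In \eqref{eq:ALA}, $h$ is Lipschitz and $c$ is bounded and Lipschitz. The control is predictable for the raw canonical filtration, and $\sup_P\E^P[|\xi|^2+\int_0^T|\alpha_t|^2dt]<\infty$.
\end{hypothesis}

Let $A^\lambda=\lambda^{-1}(I-(I+\lambda A)^{-1})$, where the inverse is taken in $x$. By \cite[Theorem~2.8 and Section~4]{KMKB1}, system \eqref{eq:system} has a unique square-integrable solution under each $P$, and $\sup_P\E^P\sup_t|X_t|^2<\infty$. The same holds with $A^\lambda$ in place of $A^0$; we mark that solution by a superscript $\lambda$. The two errors are
\begin{align*}
\mathfrak E_A^P(\lambda)&=\E^P\int_0^T|(A^\lambda-A^0)(X_{t-},\mu_{t-},\alpha_t)|^2dt,\\
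\mathfrak E_B^P(\lambda)&=\E^P\Bigl[\sup_{t\le T}|Y_t^\lambda-Y_t|^2+\sup_{t\le T}|\mathsf K_t^\lambda-\mathsf K_t|^2\\
&\qquad\qquad+\int_0^T\bigl(|Z_t^\lambda-Z_t|_{a_t^P}^2+\|U_t^\lambda-U_t\|_\Pi^2\bigr)dt\Bigr].
\end{align*}

\subsection{Diffusive and kinetic coordinates}

Fix $0<\underline q\le\overline q$, $p\in[1,2)$, and $C_0<\infty$. Consider a scalar process
\begin{equation}\label{eq:V}
dV_t=\mathsf b_t\,dt+dM_t+\int_E\gamma_t(e)\,\widetilde N(dt,de),\qquad d\langle M\rangle_t=q_t\,dt,
\end{equation}
where $M$ is a continuous local martingale and $\mathsf b,q,\gamma$ are predictable. For $\zeta=(x,v)\in\R^2$, put $\|\zeta\|=|x|^{1/3}\vee|v|$.

\begin{definition}[Diffusive process]
The process $V$ is \emph{diffusive} if $q\ge\underline q$ and
\[
\E\Bigl[\Bigl(\int_0^T|\mathsf b_t|dt\Bigr)^2+\int_0^T(q_t+\|\gamma_t\|_\Pi^2)dt\Bigr]\le C_0 .
\]
\end{definition}

Under the hypotheses of \cite[Theorem~4.11]{KMKB1}, every coordinate of $X+h(\alpha)$ is diffusive. The new case is the following.

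\begin{definition}[Kinetic pair]\label{def:kin}
The process $\Xi=(S,V)$ is a \emph{kinetic pair} if $dS=V\,dt$, $V$ satisfies \eqref{eq:V}, $\E\|\Xi_0\|^{-2}\le C_0$, and
\[
\underline q\le q_t\le\overline q,\qquad
|\mathsf b_t|\le C_0(1+|S_t|+|V_{t-}|),\qquad
\int_E|\gamma_t(e)|^p\,\Pi(de)\le C_0 .
\]
\end{definition}

The moment $\E\|\Xi_0\|^{-2}$ is finite for every deterministic $\Xi_0\ne0$ and for every bounded initial density.

\paragraph{Kinetic prototype}
Let $B$ be scalar, $\underline a=\underline q$, and $\overline a=\overline q$. Let $\Pcal_\Lambda$ be the family of all admissible laws with a given deterministic $\xi$. For a fixed $(s_0,v_0)\ne0$, set
\begin{equation}\label{eq:proto}
V_t=v_0+B_t,\qquad S_t=s_0+\int_0^tV_s\,ds .
\end{equation}
This pair arises in \eqref{eq:system} in two ways. One may take $d=2$, $X=(S,V)$, and $h=0$. One may also take $d=1$, $X=0$, $h(a)=a$, and the absolutely continuous control $\alpha=S$.

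\subsection{Scaling conventions}

Set
\[
Q_R=\{\|\zeta\|\le R\},\qquad L_r=\{|x|\le r\},\qquad
\Lcal^q=v\partial_x+\frac q2\partial_v^2 .
\]
A function $\psi$ is of class $C^{1,2}$ if $\psi,\psi_x,\psi_v,\psi_{vv}$ are continuous. For an exponent $\nu\in[-1,2]$ and $s>0$, define
\[
\varphi(s)=\int_s^1y^{-\nu-1}dy,\qquad \Phi(s)=1+\varphi(s\wedge1).
\]
Then $\varphi$ is a decreasing bijection from $(0,\infty)$ onto $\{y:1+\nu y>0\}$, and
\begin{equation}\label{eq:phi}
1+\nu\varphi(s)=s^{-\nu},\qquad\varphi(Rs)=R^{-\nu}\varphi(s)+\varphi(R).
\end{equation}
For $s\le1$, $\Phi(s)$ is comparable to $s^{-\nu}$, $\log(2/s)$, or $1$, according as $\nu>0$, $\nu=0$, or $\nu<0$.

The positive constants $C$ and $c_0$ may vary from one occurrence to the next. They depend on $T$, $\underline q$, $\overline q$, $p$, $C_0$, and the fixed data, but never on $P$, $r$, $R$, or $\lambda$. The symbol $\asymp$ denotes a two-sided bound with such constants.

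\section{The Fundamental Solution and Its Exponent}

We need the following facts about Kummer's functions $\mathsf M$ and $\mathsf U$; see \cite[Sections~13.2--13.4 and~13.7]{DLMF}. Both solve $yw''+(b-y)w'-aw=0$, and $\mathsf M(a,b,y)$ is entire in $(a,y)$ with $\mathsf M(a,b,0)=1$. For $y>0$,
\begin{align}
\mathsf U(a,\tfrac23,y)&=\frac{\Gamma(\frac13)}{\Gamma(a+\frac13)}\mathsf M(a,\tfrac23,y)
+\frac{\Gamma(-\frac13)}{\Gamma(a)}y^{1/3}\mathsf M(a+\tfrac13,\tfrac43,y),\label{eq:K1}\\
(a+y\partial_y)\mathsf U(a,\tfrac23,y)&=a(a+\tfrac13)\mathsf U(a+1,\tfrac23,y).\label{eq:K2}
\end{align}
The function $\mathsf U(a,\frac23,y)$ is positive for $a>-\frac13$, equals $1$ for $a=0$, and is at most $y^{-a}$ for $a>0$. As $y\to+\infty$,
\begin{equation}\label{eq:K3}
y^a\mathsf U(a,b,y)\to1,\qquad y^a\mathsf M(a,b,-y)\to\Gamma(b)/\Gamma(b-a).
\end{equation}

\begin{theorem}[Fundamental solution of the kinetic Pucci operator]\label{thm:fund}
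There is a continuous, strictly decreasing bijection $\nu:[1,\infty)\to(-1,2]$ with the following property. If $\nu=\nu(\overline q/\underline q)$, there is a positive function $\nn\in C^{1,2}(\R^2\setminus\{0\})$, with $\nn(R^3x,Rv)=R\,\nn(x,v)$ for $R>0$, such that $u=\varphi(\nn)$ satisfies
\begin{equation}\label{eq:pucci}
\max_{\underline q\le q\le\overline q}\Lcal^qu=0\qquad\text{in }\R^2\setminus\{0\}.
\end{equation}
The ratios defined by $\nu(\Lambda_1)=1$ and $\nu(\Lambda_0)=0$ satisfy
\[
1<\Lambda_1<2+\sqrt5,\qquad\Lambda_1<\Lambda_0<23 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to an ordinary differential equation.}
After a linear rescaling of $x$, we may assume $\overline q=2/3$. Then \eqref{eq:pucci} becomes
\begin{equation}\label{eq:pucciH}
u_{vv}+H(3vu_x)=0,\qquad H(y)=\max\{y,\Lambda y\}.
\end{equation}
For now let $\nu\in[-1,2]$ be a free parameter. On $\{x>0\}$, set
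\begin{equation}\label{eq:ansatz}
u(x,v)=x^{-\nu/3}F(z)+\varphi(x^{1/3}),\qquad z=-v\,x^{-1/3},
\end{equation}
and write $w=1+\nu F$ and $\ell=w+zF'$. Since $3u_x=-x^{-1-\nu/3}\ell(z)$, equation \eqref{eq:pucciH} is equivalent to
\begin{equation}\label{eq:ode}
F''+H(z\ell)=0 .
\end{equation}
To describe the limit $x\downarrow0$, define for $z\ne0$
\[
\Theta=|z|^\nu\bigl(F-\varphi(|z|)\bigr),\qquad \mm=|z|^{\nu+3}\ell .
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:theta}
|z|^\nu w=1+\nu\Theta,\qquad \Theta'=\operatorname{sgn}(z)\,z^{-4}\mm,
\end{equation}
and, for $x>0$ and $v\ne0$,
\begin{equation}\label{eq:axis}
u=\varphi(|v|)+|v|^{-\nu}\Theta(z),\qquad 3u_x=-|v|^{-\nu-3}\mm(z).
\end{equation}

\medskip\noindent\emph{Step 2: outgoing velocities.}
For $z<0$, take
\[
w(z)=3^{-\nu/3}\,\mathsf U\bigl(\tfrac\nu3,\tfrac23,-\tfrac{z^3}3\bigr),\qquad F=\frac{w-1}\nu .
\]
By \eqref{eq:K1}, these are restrictions of entire functions of $(\nu,z)$. In particular, $F$ is defined at $\nu=0$. Moreover,
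\begin{equation}\label{eq:cauchy}
w(0)=\frac{3^{-\nu/3}\Gamma(\frac13)}{\Gamma(\frac{\nu+1}3)},\qquad
F'(0)=\frac{3^{-(\nu+1)/3}\Gamma(\frac23)}{\Gamma(1+\frac\nu3)}>0 .
\end{equation}
Kummer's equation gives $F''+z\ell=0$, and \eqref{eq:K2} gives
\[
\ell(z)=(\nu+1)\,3^{-1-\nu/3}\,\mathsf U\bigl(1+\tfrac\nu3,\tfrac23,-\tfrac{z^3}3\bigr)\ge0 .
\]
Thus $z\ell\le0$, and \eqref{eq:ode} holds on $(-\infty,0]$ for every $\Lambda$. We also have $0\le\mm\le\nu+1$ and
\begin{equation}\label{eq:left}
\Theta(-\infty)=0,\qquad\mm(-\infty)=\nu+1 .
\end{equation}
The second limit follows from \eqref{eq:K3}, and so does the first when $\nu\ne0$. Then \eqref{eq:theta} gives $|\Theta(z)|\le|z|^{-3}$, which extends to $\nu=0$ by continuity.

\medskip\noindent\emph{Step 3: incoming velocities.}
Continue $F$ to $z>0$ by \eqref{eq:ode}. On bounded intervals this equation is globally Lipschitz in $(F,F')$. The solution therefore exists on $\R$ and depends continuously on $(\nu,\Lambda)$. From $\ell'=(\nu+1)F'-z^2H(\ell)$ and $F'=(\ell-w)/z$ we obtain
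\begin{equation}\label{eq:m}
\mm'=\frac{2\nu+4}z\,\mm-z^2\bigl[H(\mm)+(\nu+1)(1+\nu\Theta)\bigr],\qquad z>0 .
\end{equation}
For $z\ge3$ it follows that $|\mm|'\le z^2\{6(1+|\Theta|)-|\mm|/2\}$ almost everywhere. Hence $J=\max\{|\mm|,12(1+|\Theta|)\}$ satisfies $J'\le12z^{-4}J$. So $\mm$ is bounded on $[3,\infty)$, locally uniformly in the parameters. By \eqref{eq:theta}, the limit
\[
\Theta_\infty(\nu,\Lambda)=\lim_{z\to+\infty}\Theta(z)
\]
exists and is continuous on $[-1,2]\times[1,\infty)$.

For $\nu=-1$, the solution is $F=1+z$, and $\Theta_\infty=2$. For $\nu>0$,
\begin{equation}\label{eq:flux}
(w'+z^2w)'=(2-\nu)zw-\nu\bigl(H(z\ell)-z\ell\bigr)\le(2-\nu)zw .
\end{equation}
When $\nu=2$, the function $w'+z^2w$ tends to $1$ at $-\infty$ and to $1+2\Theta_\infty$ at $+\infty$. Thus $\Theta_\infty(2,\Lambda)\le0$, with equality for $\Lambda=1$. Consequently, for each $\Lambda$ there is a $\nu\in(-1,2]$ with
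\begin{equation}\label{eq:match}
\Theta_\infty(\nu,\Lambda)=0 .
\end{equation}

\medskip\noindent\emph{Step 4: matching across the interface.}
Assume \eqref{eq:match}. Since $H$ has slopes at least $1$ and $H(-\nu-1)=-\nu-1$, equation \eqref{eq:m} gives
\[
|\mm+\nu+1|'\le z^2\bigl(o(1)-|\mm+\nu+1|\bigr)\qquad(z\to+\infty).
\]
Hence $\mm(+\infty)=-(\nu+1)$. By \eqref{eq:pucciH}, \eqref{eq:axis}, and \eqref{eq:left}, as $x\downarrow0$,
\[
u\to\varphi(|v|),\qquad
3u_x\to-(\nu+1)\operatorname{sgn}(v)|v|^{-\nu-3},\qquad
u_{vv}\to(\nu+1)|v|^{-\nu-2},
\]
locally uniformly in $v\ne0$. The convergence of $u$ and $u_{vv}$ implies that of $u_v$. These limits are compatible with the reflection $u(-x,-v)=u(x,v)$. Reflection therefore extends $u$ to a $C^{1,2}$ solution of \eqref{eq:pucci} on $\R^2\setminus\{0\}$, with $u(R^3x,Rv)=R^{-\nu}u(x,v)+\varphi(R)$.

\medskip\noindent\emph{Step 5: positivity.}
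We claim that $w>0$ on $\R$. This is clear for $z\le0$, and also when $\nu=0$. Otherwise, suppose that $z_1>0$ is the first zero of $w$. The equation $w''=-\nu H(zw+z^2w'/\nu)$ is Lipschitz and admits the zero solution, so $w'(z_1)<0$.

If $\nu>0$, then \eqref{eq:flux} keeps $w'+z^2w$ negative as long as $w\le0$, which excludes a second zero. If $\nu<0$, then at a first critical point after $z_1$ we would have $\ell=w<0$, and hence $w''<0$. This is impossible, because $w'$ reaches zero from below there. In both cases $w<0$ on $(z_1,\infty)$, contradicting $z^\nu w\to1$.

Thus $1+\nu u>0$ everywhere. By \eqref{eq:phi}, the function $\nn=\varphi^{-1}(u)$ has the stated properties.

\medskip\noindent\emph{Step 6: uniqueness and monotonicity of the exponent.}
The function $\omega=F'/w=-\frac d{dz}\log\nn(1,-z)$ satisfies
\[
\omega'=-H(z+z^2\omega)-\nu\omega^2,\qquad
\omega(\pm\infty)=0,\qquad\lim_{R\to\infty}\int_{-R}^R\omega\,dz=0 .
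\]
The last identity follows from homogeneity and $\nn(0,\pm1)=1$. Let $(\tilde\nu,\tilde\Lambda)$ be another solution of \eqref{eq:match}, with $\tilde\nu\ge\nu$ and $\tilde\Lambda\ge\Lambda$. Then $\delta=\omega-\tilde\omega$ solves $\delta'=k\delta+j$, where
\[
j=(\tilde\Lambda-\Lambda)(z+z^2\tilde\omega)^++(\tilde\nu-\nu)\tilde\omega^2\ge0 .
\]
The coefficient $k$ is locally bounded and satisfies $k\le-z^2-\nu(\omega+\tilde\omega)$, so it is negative near $-\infty$. Letting $z_0\to-\infty$ in $\delta(z)\ge\delta(z_0)\exp\int_{z_0}^zk$ gives $\delta\ge0$. Its integral vanishes, so $\delta=0$ and $j=0$. Since $\tilde\omega(0)>0$, evaluating $j$ at small $z>0$ gives $(\tilde\nu,\tilde\Lambda)=(\nu,\Lambda)$.

Thus \eqref{eq:match} defines a strictly decreasing function $\nu(\Lambda)$ with $\nu(1)=2$. It is continuous because it is bounded and has a closed graph.

\medskip\noindent\emph{Step 7: the critical ratios.}
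Let $\Lambda>1$ and $\nu=\nu(\Lambda)\ne0$. We compare with the rule that uses the lowest variance whenever the state moves toward the interface. On $z\ge0$, let
\[
\hat w(z)=w(0)\,\mathsf M\bigl(\tfrac\nu3,\tfrac23,-\tfrac{\Lambda z^3}3\bigr)
+w'(0)\,z\,\mathsf M\bigl(\tfrac{\nu+1}3,\tfrac43,-\tfrac{\Lambda z^3}3\bigr).
\]
This function solves $\hat w''+\Lambda z(\nu\hat w+z\hat w')=0$ with the same initial data as $w$. Put $\varsigma=\Lambda^{-1/3}$. By \eqref{eq:K3}, \eqref{eq:cauchy}, and Euler's reflection formula,
\begin{equation}\label{eq:I}
I:=\lim_{z\to\infty}\frac{\hat w(z)}{w(z)}
=\varsigma^\nu\,\frac{\sin\frac{\pi(\nu+1)}3+\varsigma\sin\frac{\pi\nu}3}{\sin\frac\pi3}.
\end{equation}
On the other hand,
\[
\bigl(e^{\Lambda z^3/3}w^2(\hat w/w)'\bigr)'=\nu(\Lambda-1)e^{\Lambda z^3/3}(z\ell)^-\,\hat w ,
\]
and $\ell<0$ for large $z$. If $\nu>0$, the ratio $\hat w/w$ therefore increases from $1$, and $I>1$. If $\nu<0$, the ratio decreases while $\hat w>0$. Should $\hat w$ reach zero, it stays negative by the argument of Step~5. Hence $I<1$ when $\nu<0$.

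For $\nu>0$, concavity of the sine on $[0,\pi]$ and \eqref{eq:I} give
\[
1<I\le\exp\Bigl\{\nu\Bigl(\log\varsigma+\frac{\pi(1+2\varsigma)}{3\sqrt3}\Bigr)\Bigr\}.
\]
At $\Lambda=23$, the inner bracket is less than $-1.04+1.03<0$. So $\nu$ vanishes at some $\Lambda_0<23$. As $\Lambda\to\infty$ we then have $\varsigma^\nu\to\infty$, and $I<1$ forces $\sin\frac{\pi(\nu+1)}3\to0$. Thus $\nu(\Lambda)\to-1$. Finally, at $\Lambda_1$ the inequality $I>1$ reads $\varsigma(1+\varsigma)>1$. This gives $\Lambda_1<\bigl(\frac{1+\sqrt5}2\bigr)^3=2+\sqrt5$.
\end{proof}

From now on $\nu=\nu(\Lambda)$. By homogeneity, there is $C_1\ge1$ with $C_1^{-1}\|\zeta\|\le\nn(\zeta)\le C_1\|\zeta\|$. We set $\nn(0)=0$.

\begin{lemma}[Truncation at scale $R$]\label{lem:trunc}
There are a constant $C_2\ge1$ and functions $\Psi_R\in C^{1,2}(\R^2)$, $0<R\le1$, such that $\Psi_R\le u$, with equality outside $Q_{C_2R}$, and
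\[
\Lcal^q\Psi_R\le-c_0R^{-\nu-2}\one_{Q_R},\qquad q\in[\underline q,\overline q].
\]
Moreover, with $n=\|\zeta\|\vee R$,
\[
\varphi(Cn)\le\Psi_R\le\varphi(n/C),\qquad
n^3|\partial_x\Psi_R|+n|\partial_v\Psi_R|+n^2|\partial_v^2\Psi_R|\le Cn^{-\nu}.
\]
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ so small that $\hat u=\varphi(2C_1)-\varepsilon v^2$ lies between $\varphi(3C_1)+\varepsilon$ and $\varphi(C_1)-\varepsilon$ on $\{\nn<4C_1\}$. Let $|\cdot|_\varepsilon$ be a smooth convex function equal to $|\cdot|$ outside $(-\varepsilon,\varepsilon)$. Define
\[
\Psi_1=\tfrac12\bigl(u+\hat u-|u-\hat u|_\varepsilon\bigr)\qquad\text{on }\{0<\nn<4C_1\}.
\]
Then $\Psi_1=\hat u$ where $\nn\le C_1$, and $\Psi_1=u$ where $\nn\ge3C_1$. These two formulas extend $\Psi_1$ to $\R^2$, and
\[
\varphi(\nn\vee3C_1)\le\Psi_1\le\varphi(\nn\vee2C_1).
\]
The smoothed minimum is concave and nondecreasing in $(u,\hat u)$, while $\Lcal^qu\le0$ and $\Lcal^q\hat u=-\varepsilon q$. Hence $\Lcal^q\Psi_1\le-\varepsilon\underline q\,\one_{Q_1}$. The derivative bounds for $R=1$ follow from continuity and the homogeneity of $u$. Now set $\Psi_R(x,v)=R^{-\nu}\Psi_1(x/R^3,v/R)+\varphi(R)$ and use \eqref{eq:phi}.
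\end{proof}

\section{Occupation of a Kinetic Interface}

Put $R_k=2^{-k}$ and $\mathcal C_k=Q_{R_k}\setminus Q_{R_{k+1}}$ for $k\ge0$. Summing geometric series shows that, for $0<r\le1$, the functions in \eqref{eq:table} satisfy
\begin{equation}\label{eq:sums}
\rr_1(r)\asymp r\sum_{k:\,R_k^3\ge r}R_k^{\nu-1},\qquad
\rr_2(r)\asymp r^2\sum_{k:\,R_k^3\ge r}R_k^{2\nu-2}\Phi(R_k).
\end{equation}
Fix a smooth cutoff $\vartheta$ with $\one_{Q_1}\le\vartheta\le\one_{Q_2}$. Fix also a smooth nondecreasing function $\chi$ with $|\chi|\le2$, equal to the identity on $[-1,1]$ and with $\chi'$ compactly supported. Put $\chi_r(x)=r\chi(x/r)$.

\subsection{Upper bounds}

We extend a kinetic pair beyond time $T$ by giving $V$ independent Brownian increments with variance density $\overline q$. For $t\le T$, let $\Gcal_t$ be a regular version of the random probability measure
\[
\Gcal_t[\psi]=\E\Bigl[\int_t^\infty e^{-(s-t)}\psi(\Xi_s)\,ds\Bigm|\mathcal F_t\Bigr].
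\]
Sets are identified with their indicator functions.

\begin{proposition}[Conditional Green estimates]\label{prop:green}
For every kinetic pair, every $t\le T$, all $r,R\in(0,1]$, and all $k\ge0$,
\begin{align}
\Gcal_t[L_r\cap\{|v|\ge\tfrac12\}]&\le Cr,\label{eq:fast}\\
\Gcal_t[Q_R]&\le CR^{2+\nu}\,\Phi(\|\Xi_t\|\vee R),\label{eq:box}\\
\Gcal_t[L_r\cap\mathcal C_k]&\le CrR_k^{\nu-1}\,\Phi(\|\Xi_t\|\vee R_k).\label{eq:shell}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: test functions and fast passages.}
Let $\psi\in C^{1,2}(\R^2)$, with $\psi$, $v\psi_x$, $(1+|x|+|v|)\psi_v$, and $\psi_{vv}$ bounded. Set $\mathcal R_s\psi=\mathsf b_s\psi_v-\psi+\mathcal J_s\psi$, where
\[
\mathcal J_s\psi(x,v)=\int_E\bigl[\psi(x,v+\gamma_s(e))-\psi(x,v)-\gamma_s(e)\psi_v(x,v)\bigr]\Pi(de).
\]
Inequalities involving $\mathcal R_s$ are understood at the point $\Xi_{s-}$. In It\^o's formula for $e^{-s}\psi(\Xi_s)$, the local martingale is bounded. Hence, for bounded Borel functions $\psi_1,\psi_2$,
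\begin{equation}\label{eq:test}
(\Lcal^{q_s}+\mathcal R_s)\psi\le\psi_2-\psi_1
\quad\Longrightarrow\quad
\Gcal_t[\psi_1]\le\psi(\Xi_t)+\Gcal_t[\psi_2].
\end{equation}
Separating the jumps at a size $\rho>0$ gives
\begin{equation}\label{eq:jump}
\begin{aligned}
\mathcal J_s\psi(x,v)\le C_0\rho^{-p}\Bigl\{&\rho^2\sup_{|v'-v|\le\rho}|\psi_{vv}(x,v')|+\rho|\psi_v(x,v)|\\
&+\sup_{v'\in\R}\psi(x,v')-\psi(x,v)\Bigr\}.
\end{aligned}
\end{equation}

Take $\psi=-\chi_r(x)\,v/((1+x^2)(1+v^2))$. The term of $v\psi_x$ containing $\chi_r'$ is nonpositive, and it is at most $-1/10$ on $L_r\cap\{|v|\ge\frac12\}$. All other terms are at most $Cr$, by \eqref{eq:jump} with $\rho=1$. This proves \eqref{eq:fast}.

\medskip\noindent\emph{Step 2: boxes.}
The drift and jump errors at scale $R$ will be bounded by a single function,
\[
\Ecal_R=n_R^{2-\nu-p}\,x_R^{-2},\qquad
n_R=(\|\zeta\|\vee R)\wedge1,\qquad x_R=(|x|^{1/3}\vee R)\wedge1 .
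\]
Note that $\Ecal_R\ge n_R^{-\nu-p}\ge n_R^{-\nu-1}\ge1$ and $\Ecal_{R/2}\asymp\Ecal_R$. By Lemma~\ref{lem:trunc}, the function $\psi_R=\vartheta\Psi_R$ satisfies
\begin{equation}\label{eq:psiR}
\varphi(Cn_R)\le\psi_R\le\varphi(n_R/C),\qquad
\Lcal^q\psi_R\le C-c_0R^{-\nu-2}\one_{Q_R},
\end{equation}
and $|\partial_v^j\psi_R|\le Cn_R^{-\nu-j}$ for $j=1,2$. Since $n_R(x,v')\ge x_R$ for every $v'$, and $\nu\le2$,
\[
\sup_{v'}\psi_R(x,v')-\psi_R(x,v)\le\int_{x_R/C}^{Cn_R}y^{-\nu-1}dy\le Cn_R^{2-\nu}x_R^{-2}.
\]
The function $n_R$ is $1$-Lipschitz in $v$. Thus \eqref{eq:jump} with $\rho=n_R/2$ gives $\mathcal J_s\psi_R\le C\Ecal_R$. Also $-\psi_R\le C$, and $\mathsf b$ is bounded on the support of $\psi_R$. So $\mathcal R_s\psi_R\le C\Ecal_R$, and \eqref{eq:test} yields
\begin{equation}\label{eq:box0}
R^{-\nu-2}\Gcal_t[Q_R]\le C\Phi(\|\Xi_t\|\vee R)+C\Gcal_t[\Ecal_R].
\end{equation}

\medskip\noindent\emph{Step 3: passages at speed $R$.}
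Let $R\le1/2$ and $r\le(R/2)^3$, and take
\[
\psi=-r^{-1}R^{-\nu-1}\chi_r(x)\,v\,\vartheta(x/R^3,v/R).
\]
This function is supported in $Q_{2R}$, and $|\partial_v^j\psi|\le CR^{-\nu-j}$ for $j=0,1,2$. In particular, $\psi\le C\Phi(\|\zeta\|\vee R)$. On $\mathcal D=L_r\cap Q_R\setminus Q_{R/2}$ we have $|v|>R/2$, so
\[
\Lcal^q\psi\le-\tfrac14r^{-1}R^{1-\nu}\one_{\mathcal D}+CR^{-\nu-2}\one_{Q_{2R}} .
\]
Apply \eqref{eq:jump} with $\rho=n_R/2$. The two derivative terms vanish unless $n_R\le4R$. Hence
\[
\mathcal R_s\psi\le Cn_R^{-p}R^{-\nu}\one_{\{|x|\le8R^3\}}\le C\Ecal_R ,
\]
where the last inequality uses $R^{2-\nu}\le n_R^{2-\nu}$. By \eqref{eq:test}, and \eqref{eq:box0} at scale $2R$,
\begin{equation}\label{eq:shell0}
r^{-1}R^{1-\nu}\Gcal_t[\mathcal D]\le C\Phi(\|\Xi_t\|\vee R)+C\Gcal_t[\Ecal_{2R}].
\end{equation}
For $r>(R/2)^3$, this bound follows directly from \eqref{eq:box0}. By monotonicity in $r$, it holds for all $r>0$ outside a single null set.

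\medskip\noindent\emph{Step 4: summation over scales.}
Define
\[
G_k=R_k^{-\nu-2}\Gcal_t[Q_{R_k}]+\sup_{r>0}r^{-1}R_k^{1-\nu}\Gcal_t[L_r\cap\mathcal C_k].
\]
By \eqref{eq:fast}, $G_0\le C$. We split $\Gcal_t[\Ecal_{R_k}]$ into three parts. The box $Q_{R_k}$ contributes at most $R_k^{2-p}G_k$. On $\mathcal C_i$ with $i<k$, we have $\Ecal_{R_k}\le CR_i^{2-\nu-p}|x|^{-2/3}$, and
\[
\Gcal_t\bigl[|x|^{-2/3}\one_{\mathcal C_i}\bigr]
\le\sum_{j\ge i}R_{j+1}^{-2}\,R_j^3\,R_i^{\nu-1}G_i=8R_i^\nu G_i .
\]
The complement of $Q_1$ contributes at most $C$, by \eqref{eq:fast} and the same summation. Thus \eqref{eq:box0} and \eqref{eq:shell0} give
\[
G_{k+1}\le C\Phi(\|\Xi_t\|\vee R_{k+1})+C\sum_{i\le k}R_i^{2-p}G_i .
\]
The first term on the right is nondecreasing in $k$, and $\sum_iR_i^{2-p}<\infty$ because $p<2$. The discrete Gronwall lemma gives $G_k\le C\Phi(\|\Xi_t\|\vee R_k)$. This proves \eqref{eq:shell}. It also proves \eqref{eq:box}, after rounding $R$ up to a dyadic number.
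\end{proof}

\begin{theorem}[Occupation moments]\label{thm:upper}
For every kinetic pair and every $r\in(0,1]$,
\[
\E O_r\le C\rr_1(r),\qquad\E O_r^2\le C\rr_2(r).
\]
\end{theorem}

\begin{proof}
It suffices to treat $r=R_n^3$ with $n\ge1$. Partition $L_r$ into
\[
\mathcal D_0=L_r\cap\{|v|>\tfrac12\},\qquad
\mathcal D_k=L_r\cap\mathcal C_k\quad(0<k<n),\qquad\mathcal D_n=Q_{R_n}.
\]
Proposition~\ref{prop:green} gives $\Gcal_t[\mathcal D_k]\le CrR_k^{\nu-1}\Phi(\|\Xi_t\|\vee R_k)$ for $0\le k\le n$. Since $\Phi(s)\le1+s^{-2}$, the condition on $\Xi_0$ implies
\[
\E\int_0^T\one_{\mathcal D_k}(\Xi_t)\,dt\le CrR_k^{\nu-1}.
\]
Summing over $k$ proves the first bound.

On $\mathcal D_i$ we have $\|\zeta\|\vee R_k\ge R_{i\wedge k}/2$. Therefore
\begin{align*}
\E O_r^2&\le2e^T\int_0^T\E\bigl[\one_{L_r}(\Xi_t)\,\Gcal_t[L_r]\bigr]dt\\
&\le Cr^2\sum_{i,k\le n}R_i^{\nu-1}R_k^{\nu-1}\Phi(R_{i\wedge k})
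\le Cr^2\sum_{k\le n}R_k^{\nu-1}\sum_{i\le k}R_i^{\nu-1}\Phi(R_i).
\end{align*}
Whatever the sign of $\nu$, we have $R_i^\nu\Phi(R_i)\le CR_k^\nu\Phi(R_k)$ for $i\le k$. The inner sum is therefore at most $CR_k^{\nu-1}\Phi(R_k)$, and \eqref{eq:sums} gives the second bound.
\end{proof}

\subsection{Extremal models}

For the Yosida lower bound we need occupation of one side of the layer. Put $O_r^+=\int_0^T\one_{\{0<S_t\le r\}}dt$.

\begin{theorem}[Sharpness for the kinetic prototype]\label{thm:lower}
Let $\Xi$ be given by \eqref{eq:proto}. For every sufficiently small $r>0$, there is a model $P\in\Pcal_\Lambda$ such that
\[
\E^PO_r^+\ge c_0\rr_1(r),\qquad\E^P(O_r^+)^2\ge c_0\rr_2(r).
\]
If $\Lambda\le\Lambda_0$, one model serves for all such $r$.
\end{theorem}

\begin{proof}
Set $\tau=T/3$. Steps~1 and~2 hold under every $P\in\Pcal_\Lambda$, with common constants.

\medskip\noindent\emph{Step 1: hitting probabilities.}
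By \eqref{eq:psiR}, the process $\psi_R(\Xi_t)-Ct$ is a supermartingale. Uniformly in $R$, it is bounded below on $[0,T]$ and its initial value is bounded above. Since $\psi_R\ge\varphi(CR)$ on $Q_R$, optional stopping gives
\begin{equation}\label{eq:hit}
P(\Xi_t\in Q_R\text{ for some }t\le T)\le C/\Phi(R),\qquad0<R\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: the mean of $u$ drops after a start near the origin.}
We claim that there are $\delta_1,c_1>0$ such that
\begin{equation}\label{eq:drop}
\tau u(\Xi_\tau)-\E\Bigl[\int_\tau^{2\tau}u(\Xi_t)\,dt\Bigm|\mathcal F_\tau\Bigr]\ge c_1
\qquad\text{on }\{0<\|\Xi_\tau\|\le\delta_1\}.
\end{equation}
Put $s=\|\Xi_\tau\|$ and let $R\le1$. Since $\nu>-1$,
\[
u\le\varphi(R/C_1)+C\|\zeta\|^{-\nu-1}\one_{Q_R}.
\]
By \eqref{eq:box} and dyadic summation, the $\Gcal_\tau$-integral of the last term is at most $CR\,\Phi(s)$. The left side of \eqref{eq:drop} is thus at least
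\[
\tau\varphi(C_1s)-\tau\varphi(R/C_1)-CR\,\Phi(s).
\]
Let $s\downarrow0$. If $\nu\ge0$, then $\Phi(s)\to\infty$ and $\varphi(C_1s)/\Phi(s)\to C_1^{-\nu}$, so this expression tends to $+\infty$ for a small fixed $R$. If $\nu<0$, its limit is at least $c_0R^{|\nu|}-CR$, which is positive for small $R$ because $|\nu|<1$. This proves \eqref{eq:drop}.

\medskip\noindent\emph{Step 3: construction of the models.}
Let $\varepsilon=c_1/(2\tau^2)$. By \eqref{eq:pucci}, the open sets $\{\Lcal^{\underline q}u>-\varepsilon\}$ and $\{\Lcal^{\overline q}u>-\varepsilon\}$ cover $\R^2\setminus\{0\}$. A partition of unity gives a smooth function
\[
\mathsf a_0:\R^2\setminus\{0\}\to[\underline q,\overline q]
\qquad\text{with}\qquad\Lcal^{\mathsf a_0}u\ge-\varepsilon .
\]
For $\rho>0$, let $\mathsf a_\rho:\R^2\to[\underline q,\overline q]$ be smooth and equal to $\mathsf a_0$ outside $Q_\rho$.

Take a Brownian motion $W$ independent of $N$. Solve $dB_t=\sqrt{a_t}\,dW_t$ together with \eqref{eq:proto}, where $a_t=\overline q$ for $t\le\tau$ and $a_t=\mathsf a_\rho(\Xi_t)$ for $t>\tau$. When $\rho=0$, return to $a_t=\overline q$ at the first time $T_0\ge\tau$ with $\Xi_{T_0}=0$. The diffusion coefficient is bounded and locally Lipschitz where it is used, so there is a strong solution. Since $W=\int a^{-1/2}dB$, the pairs $(B,N)$ and $(W,N)$ generate the same augmented filtration. The Brownian--Poisson representation theorem \cite[Section~5.3]{Applebaum} shows that the resulting law $P_\rho$ belongs to $\Pcal_\Lambda$.

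If $\nu\ge0$, take $P=P_0$; by \eqref{eq:hit}, the origin is not reached. If $\nu<0$, take $P=P_\rho$ with $\rho=r^{1/3}$. In both cases, $\Lcal^{a_t}u(\Xi_t)\ge-\varepsilon$ whenever $\tau<t\le T$ and $\|\Xi_t\|>r^{1/3}$.

\medskip\noindent\emph{Step 4: time spent in a box.}
Fix $R_*>0$ with $R_*<\delta_1/2$, $4R_*\le1$, and $8R_*^2\le\tau$. Let $r^{1/3}\le R\le R_*$ and $\Psi=\Psi_{R/C_2}$. Then $\Psi\le u$, with equality outside $Q_R$, and along the path
\[
\Lcal^{a_t}\Psi\ge-\varepsilon-CR^{-\nu-2}\one_{Q_R},\qquad\tau<t\le T .
\]
Apply It\^o's formula to $(2\tau-t)\Psi(\Xi_t)$ on $[\tau,2\tau]$. The stochastic integral is a martingale because $\Psi_v$ is bounded. On the event $\{\delta_1/2\le\|\Xi_\tau\|\le\delta_1\}$, estimate \eqref{eq:drop} gives
\[
C\tau R^{-\nu-2}\,\E\Bigl[\int_\tau^{2\tau}\one_{Q_R}(\Xi_t)dt\Bigm|\mathcal F_\tau\Bigr]\ge c_1-\varepsilon\tau^2=\frac{c_1}2 .
\]
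This event has a fixed positive probability, since $\Xi_\tau$ has a nondegenerate Gaussian law that does not depend on $r$. Hence
\begin{equation}\label{eq:boxlower}
\E\int_\tau^{2\tau}\one_{Q_R}(\Xi_t)\,dt\ge c_0R^{2+\nu}.
\end{equation}

\medskip\noindent\emph{Step 5: from boxes to passages.}
Let $\mathcal D(r,R)=\{0<x\le r,\ 2R<v\le4R\}$. We claim that
\begin{equation}\label{eq:pass}
\E\Bigl[\int_t^{t+8R^2}\one_{\mathcal D(r,R)}(\Xi_s)\,ds\Bigm|\mathcal F_t\Bigr]\ge c_0\frac rR
\qquad\text{on }\{\Xi_t\in Q_R\}.
\end{equation}
By scaling and shifting time, assume $R=1$, $r\le1$, and $t=0$. Let $\bar v$ be the piecewise linear path with values $V_0,-3,-3,3,3$ at times $0,1,2,3,8$. Suppose that $|V-\bar v|<1/2$ on $[0,8]$. Then $S_3<0$, $S_8>1$, and $2<V<4$ on $[3,8]$. The path therefore spends at least $r/4$ units of time in $\mathcal D(r,1)$.

This tube has conditional probability at least $c_0$, by the usual support argument. Indeed, $|\bar v'|\le6$ and $a\ge\underline q$. Girsanov's theorem makes $V-\bar v$ a martingale under a measure whose density has a uniformly bounded conditional second moment. The bracket of this martingale is at most $8\overline q$. By time change, the tube has probability at least $c_0$ under the new measure, and Cauchy--Schwarz transfers the bound to $P$. This proves \eqref{eq:pass}.

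Let $O(r,R)$ be the time spent in $\mathcal D(r,R)$ up to $T$. By Fubini's theorem,
\[
8R^2\,O(r,R)\ge\int_\tau^{2\tau}\one_{Q_R}(\Xi_t)\int_t^{t+8R^2}\one_{\mathcal D(r,R)}(\Xi_s)\,ds\,dt .
\]
Thus \eqref{eq:boxlower} and \eqref{eq:pass} give $\E O(r,R)\ge c_0rR^{\nu-1}$. Since $\mathcal D(r,R)\subset Q_{4R}$, Cauchy--Schwarz and \eqref{eq:hit} give
\[
\E\bigl[O(r,R)^2\bigr]\ge\frac{(\E O(r,R))^2}{P(O(r,R)>0)}\ge c_0r^2R^{2\nu-2}\Phi(R).
\]
The sets $\mathcal D(r,R_k)$ are disjoint, so $O_r^+\ge\sum_kO(r,R_k)$ and $(O_r^+)^2\ge\sum_kO(r,R_k)^2$. Sum over $r^{1/3}\le R_k\le R_*$. This omits a fixed number of terms from \eqref{eq:sums}, which changes only the constants when $r$ is small.
\end{proof}

\begin{corollary}[Contact with zero velocity]\label{cor:contact}
For the prototype \eqref{eq:proto}, there is a model $P\in\Pcal_\Lambda$ with
\[
P(S_t=V_t=0\text{ for some }t\le T)>0
\]
if and only if $\Lambda>\Lambda_0$.
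\end{corollary}

\begin{proof}
If $\nu\ge0$, let $R\downarrow0$ in \eqref{eq:hit}. If $\nu<0$, then $u$ is bounded above. Suppose that $P_0(T_0\le2\tau)=0$. Under $P_0$, the process $u(\Xi_t)+\varepsilon t$ is then a local submartingale on $[\tau,2\tau]$. It is bounded above, so it is a submartingale. The left side of \eqref{eq:drop} is therefore at most $\varepsilon\tau^2<c_1$. This is a contradiction, since $P_0(0<\|\Xi_\tau\|\le\delta_1)>0$.
\end{proof}

\subsection{A bound independent of the variance ratio}

The next estimate needs no upper bound on $q$ and no condition on the starting point. Its test function adds a transport term to the function $\sqrt{v^2+\rho^2}$ used in \cite{KMKB1}.

\begin{proposition}[The exponent $1/3$]\label{prop:universal}
Let $V$ be diffusive and $dS=V\,dt$. For $0<\rho\le1$,
\[
\E\Bigl(\int_0^T\one_{\{|S_t|\le\rho^3\text{ or }|V_t|\le\rho\}}\,dt\Bigr)^2\le C\rho^2 .
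\]
In particular, $\E O_r\le Cr^{1/3}$. No larger exponent is valid for all $\underline q$ and $C_0$.
\end{proposition}

\begin{proof}
Take
\[
\psi=5\sqrt{v^2+\rho^2}+\rho^{-1}\chi_{\rho^3}(x)\frac v{v^2+\rho^2}.
\]
Writing $v/(v^2+\rho^2)=\operatorname{Re}(v+i\rho)^{-1}$, we find $|\psi_v|\le7$ and $\psi_{vv}\ge\rho^2(v^2+\rho^2)^{-3/2}$. The jump remainder in It\^o's formula is therefore nonnegative. For $q\ge\underline q$,
\[
\Lcal^q\psi\ge\frac{\one_{\{|x|\le\rho^3\}}v^2}{\rho(v^2+\rho^2)}+\frac{\underline q\,\rho^2}{2(v^2+\rho^2)^{3/2}}
\ge\frac{c_0}\rho\one_{\{|x|\le\rho^3\text{ or }|v|\le\rho\}} .
\]
Hence the occupation time in the statement is at most
\[
C\rho\Bigl(1+|V_T-V_0|+\int_0^T|\mathsf b_t|\,dt+|M_T^\psi|\Bigr),
\]
where $M^\psi$ is the martingale part of $\psi(S,V)$. The bracketed quantity is bounded in $L^2$, because $V$ is diffusive and $|\psi_v|\le7$. Optimality follows from Theorem~\ref{thm:lower}, since $(2+\nu(\Lambda))/3\to1/3$ as $\Lambda\to\infty$.
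\end{proof}

The bound on the time with $|V_t|\le\rho$ recovers the second-moment estimate of \cite[Theorem~4.4]{KMKB2} for a diffusive coordinate.

\section{Yosida Rates}

We now return to \eqref{eq:system}. Steps~1 and~2 below follow the method of \cite{KMKB2} and are included for completeness.

\begin{theorem}[Sharp Yosida rates at a kinetic interface]\label{thm:yosida}
Let Assumption~\ref{H:sys} hold. Suppose that, under every $P\in\Pcal$ and with common constants, each coordinate of $X+h(\alpha)$ is either diffusive or the first component of a kinetic pair. Then, for $0<\lambda\le1$,
\begin{equation}\label{eq:rates}
\sup_{P\in\Pcal}\mathfrak E_A^P(\lambda)\le C\rr_1(\lambda),\qquad
\sup_{P\in\Pcal}\mathfrak E_B^P(\lambda)\le C\rr_2(\lambda).
\end{equation}
For every $\Lambda\ge1$, there is such a system with $\Pcal=\Pcal_\Lambda$ for which both inequalities can be reversed, up to constants, for all small $\lambda$.
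\end{theorem}

\begin{proof}
\emph{Step 1: localization of the source error.}
The resolvent and the minimal selection of \eqref{eq:ALA} act coordinatewise. Put $s=x+h(a)$ and $\kappa=\kappa_-+\sup|c|$. If $|s_k|>\kappa\lambda$, the resolvent leaves $s_k$ on the same side of zero, and $A_k^\lambda=A_k^0/(1+\lambda\alpha_A)$. Otherwise $|A_k^\lambda|\le|A_k^0|\le C$. Hence
\[
|A^\lambda-A^0|\le\alpha_A\lambda|A^0|+C\sum_{k=1}^d\one_{\{|s_k|\le\kappa\lambda\}} .
\]
The selection $A^0$ grows at most linearly in $(x,a)$, so along the solution it is bounded in $L^2(dt\otimes P)$, uniformly in $P$. Let $O_r^k$ be the occupation time of the $k$th coordinate. Then
\begin{align*}
\mathfrak E_A^P(\lambda)&\le C\lambda^2+C\sum_k\E^PO^k_{\kappa\lambda}\le C\rr_1(\lambda),\\
\E^P\sup_{t\le T}|\mathsf K_t^\lambda-\mathsf K_t|^2&\le C\lambda^2+C\sum_k\E^P(O^k_{\kappa\lambda})^2\le C\rr_2(\lambda).
\end{align*}
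Here Theorem~\ref{thm:upper} handles the kinetic coordinates and Proposition~\ref{prop:universal} the diffusive ones. If $\kappa\lambda>1$, the bound $O^k_{\kappa\lambda}\le T$ suffices.

\medskip\noindent\emph{Step 2: transfer to the backward solution.}
Write $\Delta$ for the difference between the regularized and selected solutions. The process $\widehat Y=\Delta Y+\Delta\mathsf K$ satisfies
\[
\widehat Y_t=\Delta\mathsf K_T+\int_t^T\Delta f_s\,ds-\int_t^T\Delta Z_s\,dB_s-\int_t^T\!\!\int_E\Delta U_s(e)\,\widetilde N(ds,de).
\]
The squared $W_2$ distance between the laws of $Y_s^\lambda$ and $Y_s$ is at most $\E^P|\Delta Y_s|^2$. Therefore
\[
\E^P|\Delta f_s|^2\le C\,\E^P\bigl[|\widehat Y_s|^2+|\Delta\mathsf K_s|^2+|\Delta Z_s|_{a_s^P}^2+\|\Delta U_s\|_\Pi^2\bigr].
\]
Apply It\^o's formula to $e^{\theta s}|\widehat Y_s|^2$, and use $2|\widehat Y\Delta f|\le\frac\theta2|\widehat Y|^2+\frac2\theta|\Delta f|^2$. For a sufficiently large constant $\theta$, this gives
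\[
\E^P\int_0^T\bigl(|\widehat Y_s|^2+|\Delta Z_s|_{a_s^P}^2+\|\Delta U_s\|_\Pi^2\bigr)ds\le C\,\E^P\sup_{t\le T}|\Delta\mathsf K_t|^2 .
\]
The equation and Doob's inequality give the same bound for $\E^P\sup_t|\widehat Y_t|^2$. Together with Step~1, this proves \eqref{eq:rates}.

\medskip\noindent\emph{Step 3: sharpness.}
Use the realization of \eqref{eq:proto} with $d=1$, $X=0$, $h(a)=a$, and $\alpha=S$. Take $f=g=0$, $\varrho=1$, and $c\equiv\kappa_-$, and put $\bar\kappa=\kappa_++\kappa_-$. As functions of $s=x+h(a)$,
\[
A^0=\alpha_As+\bar\kappa\one_{\{s>0\}},\qquad
A^\lambda=\begin{cases}s/\lambda,&0\le s\le\bar\kappa\lambda,\\
A^0/(1+\lambda\alpha_A),&\text{otherwise.}\end{cases}
\]
Let $r=\bar\kappa\lambda/2$. The difference $A^0-A^\lambda$ is at least $\bar\kappa/2$ on $(0,r]$, and it is at least $-\lambda\alpha_A^2|s|$ everywhere. Under the model of Theorem~\ref{thm:lower},
\[
\mathfrak E_A^P(\lambda)\ge\frac{\bar\kappa^2}4\,\E^PO_r^+\ge c_0\rr_1(\lambda),
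\qquad
\|\mathsf K_T-\mathsf K_T^\lambda\|_{L^2(P)}\ge c_0\sqrt{\rr_2(\lambda)}-C\lambda .
\]
In every row of \eqref{eq:table}, $\rr_2(\lambda)/\lambda^2\to\infty$. Hence $\mathfrak E_B^P(\lambda)\ge c_0\rr_2(\lambda)$ for small $\lambda$.
\end{proof}

The lower bound is not confined to $\mathsf K$. In Step~3, the backward equation and orthogonality give
\[
\E^P|\Delta\mathsf K_T|^2=\E^P\Bigl[|\Delta Y_0|^2+\int_0^T\bigl(|\Delta Z_t|_{a_t^P}^2+\|\Delta U_t\|_\Pi^2\bigr)dt\Bigr],
\]
so the error in $(Y,Z,U)$ alone has the same order.

\section{Conclusion}

Noise in the normal velocity gives linear occupation, uniformly over the volatility models, exactly when the variance ratio is below $\Lambda_1$. Beyond that value the occupation exponent is $(2+\nu(\Lambda))/3$, and it decreases to $1/3$. The backward solution is more sensitive. Its error in norm, which is of order $\lambda$ at a diffusive interface, has worst-case order $\lambda\sqrt{\log(2/\lambda)}$ when the volatility is known. Any uncertainty lowers the power of $\lambda$. The formula for that power changes at $\Lambda_0$, the ratio beyond which the state can reach the interface with zero velocity. Chains with several integrations between the noise and the interface are not covered by the one-dimensional reduction used here.

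\end{document}
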